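# On the Benefit of Residual Self-Interference in Acknowledgement-Based Full-Duplex Aloha

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study buffered full-duplex Poisson networks in the high-mobility model. Access is acknowledgement-based: a node may use any rule driven by its own traffic and acknowledgements, but shares no randomness with its peer and does not react to the packets it receives. With ideal self-interference cancellation, the best such protocol exceeds the half-duplex maximum stable rate only by a factor $1+\Theta(1/\lambda)$ at large density $\lambda$. With any nonzero residual self-interference, nodes that know the system parameters and may send dummy packets reach the stable rate of fully coordinated pairs. Within this class, a small residual therefore enlarges the stability region exactly when $\lambda$ exceeds an explicit threshold. We also determine the order of the peak mean backlog that this gain costs in dense networks.

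## I. INTRODUCTION

In-band full-duplex (FD) radios can double the rate of an isolated link, but in a network the second transmission also adds interference. For saturated Poisson networks with ideal self-interference cancellation (IC), Tong and Haenggi [1] showed that a constant gain over half-duplex (HD) survives at high density if both ends of a link transmit in the same slots. Munari, Rossetto, Mähönen and Petrova [2] added buffers, using the high-mobility model of [3], and let each node run its own $q$-persistent Aloha. They found that the gain fades with density, because peers rarely transmit together. Their lower bound for imperfect IC even falls below the HD rate in dense networks.

Practical FD protocols align the peers by explicit signalling [4]. This letter asks how far the results of [2] can be improved without it, by backoff, queue-aware access, or any other use of a node's own acknowledgements (ACKs). Limits on ACK-based and backoff protocols are known for the collision channel [5], [6], where the aim is to keep transmissions apart. Here the aim is to bring them together. This might seem possible, since interference is spatially correlated [7] and so are the ACKs of two peers.

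We prove that with ideal IC this correlation is too weak: no ACK-based protocol improves on the order of the vanishing gain of Aloha. Residual self-interference changes the answer, because a node's ACKs then reveal when its peer transmits. We use this to obtain the exact maximum stable rate at every density, and show that in dense networks it is discontinuous at ideal IC. Bounds of matching order on the backlog quantify the cost of learning from such a weak signal.

## II. SYSTEM MODEL

We adopt the network of [2]. Clusters of two nodes, at distance $r$ and uniformly oriented, form a Poisson process of intensity $\lambda$ on the plane. Buffers are infinite and start empty. In each slot $t=0,1,\dots$, after the access decision, each node independently generates a packet for its peer with probability $a$. A packet leaves the buffer once decoded.

All nodes transmit with unit power, the path-loss exponent is $\alpha>2$, and noise is neglected. Rayleigh fading is independent over slots and directed links. Decoding succeeds when the signal-to-interference ratio exceeds $\theta$, and a transmitting node suffers an additional interference $\eta\ge0$. We set
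$$\beta=e^{-\eta\theta r^\alpha},\qquad \varepsilon=1-\beta,$$
so that ideal IC corresponds to $\beta=1$.

We take high mobility in its mean-field form as the definition of the model. In every slot, the typical cluster meets a fresh Poisson process of other clusters, independent of its own past. Their access decisions are independent across clusters and have the same law as its own.

For node $i\in\{1,2\}$ of the typical cluster, let $X_i(t)$ indicate a transmission and $Y_i(t)$ its success, which an error-free ACK reports. A node with an empty buffer may send a dummy packet, which is acknowledged like any other.

*Definition 1:* The history $H_i(t)$ consists of a private random seed, the whole arrival sequence of node $i$, and $Y_i(0),\dots,Y_i(t-1)$. Seeds and arrival sequences are mutually independent. A protocol is *ACK-based* if $X_i(t)$ is a function of $H_i(t)$. The function is common to all clusters and may depend on $i$, $t$ and the system parameters.

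The class contains both the FD and the HD scheme of [2]. It excludes carrier sensing, the use of positions, seeds shared within a pair, and reactions to packets received from the peer.

*Definition 2:* Let $N_i(t)$ be the queue length at the start of slot $t$. The network is *stable* if $\sup_t\Pr\{N_i(t)>b\}\to0$ as $b\to\infty$ for $i=1,2$. We write $a^*(\beta)$ for the supremum of the arrival rates that some ACK-based protocol stabilises.

This notion is implied by the existence of a limiting distribution, as required in [2], and also suits periodic schedules.

Let $\phi(\mathbf u)=(1+\theta r^\alpha\|\mathbf u\|^{-\alpha})^{-1}$, and let $\mathbf w,\mathbf w'$ be independent uniform vectors of length $r$. With $\psi(\mathbf u)=\phi(\mathbf u)\phi(\mathbf u+\mathbf w)$, define
$$\Omega_1=\int_{\mathbb R^2}(1-\phi),\qquad \Omega_2=\int_{\mathbb R^2}(1-\psi),\qquad \Omega_4=\mathbb E\int_{\mathbb R^2}\big(1-\psi(\mathbf u)\psi(\mathbf u+\mathbf w')\big)d\mathbf u .$$
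The first two are the constants of [2]. The ratios $\Omega_2/\Omega_1$ and $\Omega_4/\Omega_2$ depend only on $(\alpha,\theta)$. They lie in $(1,2)$, because $1-y<1-yz<(1-y)+(1-z)$ for $y,z\in(0,1)$. Fix $k\in(0,1/2]$ such that both lie in $[1+k,2-k]$, and put
$$n=\lambda\Omega_2,\qquad G=\frac{2\Omega_1}{\Omega_2}\in(1,2),\qquad a_{\rm hd}=\frac1{2e\lambda\Omega_1}=\frac1{eGn}.$$
For $\lambda\Omega_1\ge1$, $a_{\rm hd}$ is the maximum stable rate of the HD reference in [2, Lemma 1].

In a given slot, let $x_i=\Pr\{X_i=1\}$ and $x=(x_1+x_2)/2$. Let $p_1$ and $p_2$ be the probabilities that exactly one and that both nodes transmit, so that $x=p_1/2+p_2$. The deterministic loads
$$g=\lambda(p_1\Omega_1+p_2\Omega_2)=n\big(Gx-(G-1)p_2\big),\qquad h=\lambda(p_1\Omega_2+p_2\Omega_4)\tag{1}$$
satisfy $g\ge nx$ and
$$(1+k)g\le h\le(2-k)g.\tag{2}$$

*Remark 1:* Let $S_i$ indicate that a packet of node $i$ would be decoded without self-interference. Averaging over fading and applying the Poisson generating functional, as in [1, Th. 1], gives $\Pr\{S_i=1\}=e^{-g}$ and $\Pr\{S_1=S_2=1\}=e^{-h}$, independently of the past. With ideal IC, $Y_i=X_iS_i$. In general, a lone transmission succeeds with probability $e^{-g}$. Two simultaneous ones succeed each with probability $\beta e^{-g}$ and jointly with probability $\beta^2e^{-h}$.

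By (1), the mean number of ACKs per node in a slot is
$$\tau=(x-\varepsilon p_2)e^{-g}=a_{\rm hd}\,e^{1-g}\big(g+(\beta G-1)np_2\big).\tag{3}$$

*Remark 2:* The mean backlog $\bar N(T)=\mathbb E[N_1(T)+N_2(T)]/2$ is at least $aT-\sum_{t<T}\tau_t$. Since $N_i(T)\le T$, stability implies $\bar N(T)/T\to0$, and hence $a\le\sup_t\tau_t$. Even peers that decide jointly thus cannot exceed
$$C(\beta)=\max_{p_1,p_2\ge0,\ p_1+p_2\le1}\ (p_1/2+\beta p_2)\,e^{-\lambda(p_1\Omega_1+p_2\Omega_2)}.\tag{4}$$
If $n\ge1$ and $\beta G\ge1$, then (3) and $np_2\le g$ give $C(\beta)=\beta G\,a_{\rm hd}$, attained at $p_1=0$, $p_2=1/n$. This is the saturated optimum of [1, Th. 10].

## III. STABILITY REGION WITH IDEAL CANCELLATION

With ideal IC, a node's success does not depend on its peer's action [2, Rem. 2], so the peers cannot signal to each other. They can still accumulate correlated ACKs. We control these through the maximal correlation of the two histories [8], which is the largest correlation coefficient between a function of one and a function of the other.

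The first bound below is an instance of the monotonicity principle of Beigi and Gohari [9]. The second exploits a feature of the network: a node obtains an ACK only by transmitting, and frequent transmissions raise the load, which decorrelates the ACKs.

*Lemma 1:* Let a cluster with ideal IC run an ACK-based protocol under any deterministic loads $(g_t,h_t)$ that satisfy (2). Suppose that its mean access probability obeys $x\le\gamma g/n$ in every slot, for a constant $\gamma$. Then in every slot
$$p_2\le x^2+(1-k)x(1-x),\qquad p_2\le\frac{\gamma^2}{n^2}\Big(g^2+\frac gk\Big).\tag{5}$$

*Proof:* We show by induction that the maximal correlation of $H_1(t)$ and $H_2(t)$ is at most $c=\min\{1-k,\ \gamma/(kn)\}$. It is zero at $t=0$. A slot with $g=0$ has no transmissions and leaves it unchanged.

For $g>0$, the correlation coefficient $\varrho$ of $S_1$ and $S_2$ satisfies, by (2),
$$0\le\varrho=\frac{e^{-h}-e^{-2g}}{e^{-g}(1-e^{-g})}\le\frac{e^{-kg}-e^{-g}}{1-e^{-g}}\le\min\{1-k,\ e^{-kg}\},$$
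where we used $1-e^{-kg}\ge k(1-e^{-g})$. If $c=\gamma/(kn)$, then $x+c\le c(1+kg)\le ce^{kg}$. For either value of $c$ we thus have
$$\varrho\min\{1,x+c\}\le c.\tag{6}$$

Let $F_i$ be a function of $H_i(t+1)$ with zero mean and unit variance. Let $\tilde S_i$ be $S_i$ normalised in the same way. Since $Y_i=X_iS_i$, we can write $F_i=U_i+V_i\tilde S_i$, where $U_i,V_i$ are functions of $H_i(t)$ and $V_i=0$ when $X_i=0$. With $\|\cdot\|$ the $L^2$ norm, $\mathbb EU_i=0$ and $\|U_i\|^2+\|V_i\|^2=1$.

The Cauchy–Schwarz inequality gives $|\mathbb EV_i|\le\sqrt{x_i}\,\|V_i\|$, and the induction hypothesis gives $|\mathrm{Cov}(V_1,V_2)|\le c\|V_1\|\|V_2\|$. Hence $|\mathbb EV_1V_2|\le\min\{1,x+c\}\|V_1\|\|V_2\|$. By (6),
$$|\mathbb EF_1F_2|=|\mathbb EU_1U_2+\varrho\,\mathbb EV_1V_2|\le c\big(\|U_1\|\|U_2\|+\|V_1\|\|V_2\|\big)\le c,$$
which completes the induction. Applied to $X_1$ and $X_2$, the bound yields
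$$p_2\le x_1x_2+c\sqrt{x_1x_2(1-x_1)(1-x_2)}\le x^2+cx(1-x),$$
and (5) follows. ∎

*Theorem 1:* With ideal IC and $n\ge1$, the maximum stable rate of ACK-based protocols satisfies
$$1+\frac{G-1}{G^2n}\le\frac{a^*(1)}{a_{\rm hd}}\le1+\frac{2(G-1)}{kn}.$$

*Proof:* Since $g\ge nx$, Lemma 1 applies with $\gamma=1$. Moreover $ge^{1-g}\le1$ and $g^2e^{1-g}\le4/e\le1/k$, so
$$e^{1-g}(g^2+g/k)\le2/k.\tag{7}$$
The upper bound follows from (3), (5), (7) and Remark 2.

For the lower bound, let all nodes transmit independently with probability $q=1/(Gn)$, using dummy packets when needed. Each buffer is then a Geo/Geo/1 queue with service probability $qe^{-g}=a_{\rm hd}\exp\big((G-1)/(G^2n)\big)$. ∎

## IV. STABILITY REGION WITH RESIDUAL SELF-INTERFERENCE

For $\beta<1$, a packet is slightly more likely to be lost when its addressee is transmitting. A node can use these losses to search for its peer's schedule. The idea resembles the use of collisions as implicit messages in multi-player bandits [10].

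*Theorem 2:* For every $\lambda>0$ and $\beta\in(0,1)$, ACK-based protocols achieve $a^*(\beta)=C(\beta)$.

*Proof:* By Remark 2, it suffices to stabilise any $a<C(\beta)$. Consider integers $m,\ell\ge1$ and $0\le\mu\le\ell$ with $2\ell-\mu\le m$. The points $p_1=2(\ell-\mu)/m$, $p_2=\mu/m$ are dense in the domain of (4). Choose one whose throughput $\tau^\circ$ exceeds $a$, and call its load $g^\circ$. Set
$$\bar g=Gn\ell/m,\qquad R=\ell e^{\bar g},\qquad b=R^2/(2\varepsilon).$$

*The protocol.* Time is divided into frames of $m$ slots. In each frame, a node transmits throughout a cyclic window of $\ell$ slots, sending data whenever it has any. Each node initially places its window uniformly at random. Node 1 never moves it.

Node 2 runs a sequential test. After a frame with load $g$ in which it obtained $D$ ACKs, it computes
$$Z=e^gD-(\ell-\varepsilon\mu).$$
Let $W_j$ be the sum of these values over the first $j$ frames of the current placement. As soon as $|W_j|\ge b+j\varepsilon/2$, node 2 draws a new uniform placement and restarts the test.

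This rule is well defined. Suppose that, at the start of a frame, the joint law of the windows and the test state is invariant under common cyclic shifts, as it is initially. Let $M$ be the number of slots in which the windows overlap. Then every slot of the frame has $x=\ell/m$ and $p_2=\mathbb EM/m$. The load is therefore a constant $g\le\bar g$ over the frame. The law of $Z$ depends on the windows only through $M$, so the invariance persists. The frame loads can thus be computed recursively from the system parameters, and the protocol is ACK-based.

*The search.* Call a placement good if $M=\mu$, and bad otherwise. The offset $\ell-\mu$ is good, since $2\ell-\mu\le m$. Given the past, $Z$ has mean $\varepsilon(\mu-M)$ and lies in an interval of length $R$ that contains $0$.

For a good placement and $u=4\varepsilon/R^2$, Hoeffding's lemma shows that $\exp\big(u(\pm W_j-j\varepsilon/2)\big)$ are supermartingales. By the maximal inequality, the placement is ever abandoned with probability at most $2e^{-ub}=2e^{-2}<1/2$.

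For a bad placement, one of the processes $\pm W_j-j\varepsilon/2$ has drift at least $\varepsilon/2$. It is at most $b+R$ up to and including the frame of abandonment. By optional stopping, the placement lasts on average at most $2(b+R)/\varepsilon\le3R^2/\varepsilon^2$ frames.

Each draw is good and kept forever with conditional probability at least $1/(2m)$, so there are at most $2m$ draws on average. If $\pi_f$ is the probability that frame $f$ has a bad placement, then
$$\sum_f\pi_f\le6mR^2/\varepsilon^2.\tag{8}$$

*The queues.* By (1), the load in frame $f$ differs from $g^\circ$ by at most $\bar g\pi_f$. Fix a node, and let $D_f$ be its number of ACKs in that frame. Generate them by comparing $\ell$ fresh uniform variables with the success probabilities, listing the overlapping slots first. Let $D^\circ_f$ be the count obtained from the same variables with threshold $\beta e^{-g^\circ}$ for the first $\mu$ and $e^{-g^\circ}$ for the others.

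The $D_f^\circ$ are i.i.d. and independent of the arrivals. They have mean $m\tau^\circ$ and variance at most $m\tau^\circ$. Separating bad and good placements gives
$$\mathbb E(D_f^\circ-D_f)^+\le\ell(1+\bar g)\pi_f .$$

With $A_f$ arrivals in frame $f$, the queue length at frame starts obeys $N_{f+1}\le(N_f-D_f)^++A_f$. Define $N^\circ_0=0$ and $N^\circ_{f+1}=(N^\circ_f-D^\circ_f)^++A_f$. By induction,
$$N_f\le N_f^\circ+\sum_{j<f}(D_j^\circ-D_j)^+.$$
The sequence $(N_f^\circ-D_f^\circ)^+$ is a Lindley recursion started at zero, with i.i.d. increments $\Delta=A_f-D^\circ_{f+1}$ of negative mean. By Kingman's bound [11], its mean is at most $\mathrm{Var}\,\Delta/(2|\mathbb E\Delta|)\le\tau^\circ/(\tau^\circ-a)$. Adding two frames of arrivals, each of mean $ma\le\ell$, and using (8), we obtain
$$\sup_t\mathbb EN_i(t)\le\frac{\tau^\circ}{\tau^\circ-a}+2\ell+\frac{6m\ell(1+\bar g)R^2}{\varepsilon^2}.\tag{9}$$
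Stability follows from Markov's inequality. ∎

*Corollary 1:* If $\lambda\Omega_2>1$, then $a^*(\beta)>a^*(1)$ for all $\beta<1$ sufficiently close to $1$. If $\lambda\Omega_2\le1$, then $a^*(\beta)\le a^*(1)$ for all $\beta$. For fixed $\beta\in(1/G,1)$, the ratio $a^*(\beta)/a^*(1)$ tends to $\beta G$ as $\lambda\to\infty$.

*Proof:* We always have $\tau\le xe^{-nx}$. For $n\le1$ this is at most $e^{-n}$, which ideal IC attains when all nodes always transmit.

For $n>1$, the value $C(1)=1/(en)$ is attained only at $p_2=x=1/n$. This point lies outside the compact set allowed by the first bound in (5). Hence $a^*(1)<C(1)$, whereas $a^*(\beta)=C(\beta)\ge\beta C(1)$ for $\beta<1$. The limit follows from Theorems 1 and 2 and Remark 2. ∎

## V. THE BACKLOG COST OF THE GAIN

Over a fixed horizon, a tiny residual is hard to distinguish from none, so the gain must take long to appear. To quantify this, let $B^*$ be the infimum over ACK-based protocols of the peak mean backlog $\sup_t\bar N(t)$.

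*Theorem 3:* Fix $\alpha$, $\theta$, $\rho\in(1,G)$ and $\beta_0\in(\rho/G,1)$, and let $a=\rho\,a_{\rm hd}$. There are constants $c_1,c_2,n_0>0$ such that, for all $n\ge n_0$ and $\beta\in[\beta_0,1)$,
$$\frac{c_1n}{(1-\beta)^2}\le B^*\le\frac{c_2n}{(1-\beta)^2}.$$

*Proof:* For the upper bound, take $\ell=\mu=1$ and $m=\lceil n\rceil$ in (9). Then $\bar g<2$ and $R<e^2$. Also $a/\tau^\circ\le\rho m/(\beta_0Gn)$, which is bounded away from $1$ for large $n$.

The lower bound uses a change of measure, as is customary in bandit problems [12]. Fix a protocol and a horizon $T$, and note that $\beta>1/2$. Let $P$ be the law of the typical cluster and $(g_t,h_t)$ the resulting loads. Let $Q$ be the law of a cluster that runs the same protocol under the same loads, but with ideal IC. The two laws are equivalent on histories of finite length.

Let $L(t)$ be the likelihood ratio $dQ/dP$ of $(H_1(t),H_2(t))$, and $L_i(t)$ that of $H_i(t)$ alone. Let $\sigma$ be the first $t$ with $L_1(t)>4$, $L_2(t)>4$ or $L(t)<1/2$.

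*Step 1: joint transmissions are rare before $\sigma$.* Silence node $i$ from the first slot with $L_i>4$ onwards. This gives another ACK-based protocol. With ideal IC, silencing a node does not affect its peer's history, so node $i$ now transmits with probability at most $Q\{X_i(t)=1,\,L_i(t)\le4\}\le4x_i$. The two protocols agree before $\sigma$. Lemma 1 with $\gamma=4$ therefore gives
$$Q\{t<\sigma,\ X_1(t)=X_2(t)=1\}\le\frac{16(g^2+g/k)}{n^2}\le\frac{16(e^g-1)}{kn^2}.\tag{10}$$

*Step 2: each of them reveals little.* The conditional laws of the ACKs under $P$ and $Q$ differ only when both nodes transmit. Put $p=e^{-g}$ and $J=e^{-h}$. Under $Q$, the outcomes $11$, $10$ (or $01$) and $00$ then have probabilities $J$, $p-J$ and $1-2p+J$. Under $P$, the pair $(p,J)$ is replaced by $(\beta p,\beta^2J)$. The three probabilities change by at most $2\varepsilon J$, $\varepsilon p$ and $2\varepsilon p$, respectively. By (2), their values under $P$ satisfy
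$$P_{11}\ge\frac J4,\qquad P_{10}\ge\beta(p-J)\ge\frac{kp(1-p)}2,$$
$$P_{00}\ge1-2p+J\ge(1-p)^2+kgp^2\ge\frac{3k(1-p)}4 .$$
Relative entropy is at most the $\chi^2$ divergence, so such a slot contributes at most
$$16\varepsilon^2J+\frac{4\varepsilon^2p}{k(1-p)}+\frac{16\varepsilon^2p^2}{3k(1-p)}\le\frac{18\,\varepsilon^2}{k(e^g-1)}$$
to the relative entropy of $Q$ with respect to $P$. For the histories stopped at $\min\{\sigma,T\}$, the chain rule and (10) bound this relative entropy by $288\,\varepsilon^2T/(kn)^2$. By Pinsker's inequality, the total variation distance between the stopped laws is
$$d\le12\,\varepsilon\sqrt T/(kn).\tag{11}$$

*Step 3: early stopping is unlikely.* Let $\mathcal E=\{\sigma<T\}$. It is the union of $\mathcal E_0=\{\sigma<T,\ L(\sigma)<1/2\}$ and the two events $\mathcal E_i=\{\max_{t<T}L_i(t)>4\}$. Both $\mathcal E$ and $\mathcal E_0$ are determined by the stopped histories.

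Since $Q(\mathcal E_0)\le P(\mathcal E_0)/2$, we have $P(\mathcal E_0)\le2d$. Splitting $\mathcal E_i$ according to the first slot with $L_i>4$ gives $P(\mathcal E_i)\le Q(\mathcal E_i)/4\le(P(\mathcal E)+d)/4$. Adding the three bounds yields $P(\mathcal E)\le5d$.

*Step 4: counting deliveries.* Define $\tilde x$ and $\tilde p_2$ like $x$ and $p_2$ under $P$, but count only transmissions with $t<\sigma$. These generate part of the load, so $Gn\tilde x\le g+n\tilde p_2$ by (1). Since $L(t)\ge1/2$ before $\sigma$, (10) gives $\tilde p_2\le32(g^2+g/k)/n^2$. By (7), the mean number of ACKs that they earn per node and slot is at most
$$\tilde xe^{-g}\le a_{\rm hd}\big(1+64/(kn)\big).$$

Any other delivery before $T$ occurs on $\mathcal E$. A node cannot deliver more than its $A$ arrivals, and $\mathbb E[A\,1_{\mathcal E}]\le aT\,P(\mathcal E)+\sqrt{aT}$ because $\mathrm{Var}\,A\le aT$. With $\xi=1-1/\rho$ and (11), we conclude that
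$$\bar N(T)\ge aT\left(\xi-\frac{64}{kn}-\frac{60\,\varepsilon\sqrt T}{kn}-\frac1{\sqrt{aT}}\right).\tag{12}$$

Take $T=\lfloor(\xi kn/(240\varepsilon))^2\rfloor$. The term containing $\varepsilon$ is then at most $\xi/4$, and $aT$ is of order $n/\varepsilon^2$. For large $n$, uniformly in $\varepsilon$, (12) gives $\bar N(T)\ge\xi aT/2$. ∎

## VI. RESULTS DISCUSSION

The table collects the limit, as $\lambda\to\infty$, of the maximum stable rate divided by $a_{\rm hd}$.

| Access scheme | Ideal IC | $1/G<\beta<1$ |
|---|---|---|
| $q$-persistent Aloha, as analysed in [2] | $1$ | at least $\beta$ |
| Best ACK-based protocol (Theorems 1 and 2) | $1$ | $\beta G$ |
| Fully coordinated peers ([1], Remark 2) | $G$ | $\beta G$ |

For the parameters of [2], namely $\alpha=4$, $\theta=2$ and $r=1$, one finds $\Omega_1\approx6.98$, $\Omega_2\approx11.3$ and $G\approx1.23$. The threshold of Corollary 1 is $\lambda\approx0.09$. For $\eta=0.05$ we have $\beta\approx0.90$, so in dense networks the lower bound of [2] lies about 10% below HD. The best ACK-based protocol lies about 11% above HD, an advantage that it loses in the dense limit if the canceller is made perfect.

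The gain comes slowly. By (12), at any fixed load $\rho\in(1,G)$ in a dense network with small $\varepsilon$, the mean backlog grows linearly for a time of order at least $\lambda^2/\varepsilon^2$. By contrast, peers that share a seed can transmit together with probability $1/n$ from the first slot. Each buffer is then a Geo/Geo/1 queue with mean length at most $\rho/(\beta G-\rho)$ whenever $\rho<\beta G$, also for $\beta=1$. The results thus argue for building coordination into FD medium access. As cancellers improve, ACKs become a poorer substitute for it.

Two questions remain open. Theorem 1 fixes the order of the gain under ideal IC, but not its constant. The protocol of Theorem 2 relies on exact knowledge of the frame loads, and we have not analysed a version that estimates them.
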